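\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\uni}{\textsc{UniSOFT}\xspace}
\newcommand{\lo}{\textsc{LoSOFT}\xspace}
\newcommand{\audit}{\textsc{Audit}\xspace}
\newcommand{\expl}{\textsc{Explore}\xspace}

\title{Reinforcement Learning under Bellman Closure:\\ Optimal Constant Regret and Locally Spanning Features}
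\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the regret can be in a finite-horizon Markov Decision Process (MDP) with a good linear representation. We first weaken the \uni condition of Papini et al.\ to a condition on the states visited by the optimal policy. Under this condition and Bellman closure, we give an algorithm whose expected regret over any number of episodes is $\widetilde O(d^2H^3/\dmin+d^3H^3)$, where $d$ is the dimension, $H$ the horizon and $\dmin$ the minimum gap. The spectrum of the optimal features enters only through logarithms. The best previous constant bound, $\widetilde O(d^3H^5/\dmin)$, requires a low-rank MDP and holds only with high probability. The regret of our algorithm remains bounded without a minimum gap, if inverse gaps are integrable along optimal trajectories. Finally, we prove that every algorithm suffers regret $\Omega(d^2H^3/\dmin)$, even in low-rank MDPs with \uni features.
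\end{abstract}

\section{Introduction}

With some feature maps, the data produced by acting optimally already show that every other action is worse. A learner can then stop exploring, and its regret stops growing with the number $K$ of episodes. \citet{papini} identified such a property for MDPs with linear structure and named it \uni. Assuming a minimum gap $\dmin$, they bounded the regret of LSVI-UCB \citep{jin} in low-rank MDPs by $\widetilde O(d^3H^5/\dmin)$. Under the weaker assumption of Bellman closure, they bounded the regret of ELEANOR \citep{zanette} by $\widetilde O(d^2H^4/(\dmin\lambda_+^{3/2}))$. Here $\lambda_+$ is the smallest positive eigenvalue of the covariance of the optimal features.

These bounds hold at a confidence level supplied to the algorithm, so they do not control the expected regret uniformly in $K$. The distinction matters. \citet{cert} later reached $\widetilde O(d^3H^5/\dmin)$ with high probability in low-rank MDPs with no spanning condition at all, whereas constant \emph{expected} regret does need one. The size of the constant has also remained open. For low-rank MDPs with known rewards, \citet{zzx} improved the leading term to $d^2H^3/\dmin$, but their bound grows with $K$, and their lower bound for arbitrary algorithms is smaller by a factor $d$. App.~\ref{app:related} discusses further related work and the origin of our tools.

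\textbf{Contributions.}
\textbf{1)} We introduce \lo, a weakening of \uni. The two conditions agree in low-rank MDPs. Under Bellman closure they differ, and only \lo is necessary for constant expected regret.
\textbf{2)} Our main result (Thm.~\ref{thm:main}) is a regret bound of $\widetilde O(d^2H^3/\dmin+d^3H^3)$ under Bellman closure and \lo. It is independent of $K$, polylogarithmic in $1/\lambda_+$, and available both in expectation and with high probability. Thm.~\ref{thm:nogap} removes the minimum gap.
\textbf{3)} We prove a lower bound $\Omega(d^2H^3/\dmin)$ for all algorithms in low-rank MDPs with \uni features (Thm.~\ref{thm:lower}). For gaps below $1/d$, this determines the minimax constant regret up to logarithms in both settings of \citet{papini}.

\section{Preliminaries}\label{sec:prelim}

Let $M=(\mathcal S,\A,H,\{r_h\},\{p_h\},\mu)$ be an MDP with a measurable state space and finitely many actions. Rewards and transitions are unknown. Mean rewards $r_h(s,a)$ lie in $[-1,1]$ and are observed with conditionally $1$-sub-Gaussian noise. We write $P_hf(s,a)=\int f\,\mathrm dp_h(\cdot|s,a)$. The optimal value functions are $Q_h^\star$ and $V_h^\star$, and the gaps are $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\in[0,2H]$. All value functions vanish at stage $H+1$. A policy may randomize and may depend on the states and actions seen earlier in the episode.

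In episode $k$ the learner runs a policy $\pi_k$ from an independent state $s_1^k\sim\mu$. Define
\[
R(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_1^k),\qquad Y_k=\sum_{h=1}^H\Delta_h(s_h^k,a_h^k)\in[0,2H^2].
\]
By the Bellman equations, the $k$-th term of the regret $R(K)$ is the expectation of $Y_k$ given the past and $s_1^k$. We also write $\Delta(\pi)=\E_{s\sim\mu}(V_1^\star-V_1^\pi)(s)$.

\paragraph{Linear Representation.}
The learner knows features $\phi_h(s,a)\in\R^d$ of norm at most one. For $w\in\R^d$, let $V_h^w(s)=\max_a\ip{\phi_h(s,a)}{w}$. Let $\pi_h^w(s)$ be the maximizing action, with ties resolved in favor of the lexicographically largest feature vector.

\begin{assumption}[Bellman closure]\label{asm:closure}
For every $h$ there is $\theta_h$ with $r_h=\ip{\phi_h}{\theta_h}$. For every $h<H$ and $w\in\R^d$, the function $P_hV_{h+1}^w$ is linear in $\phi_h$.
\end{assumption}

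Zero inherent Bellman error \citep[Asm.~1]{papini} implies Asm.~\ref{asm:closure}, since $V^w_{h+1}$ is positively homogeneous in $w$. So does the following stronger property.

\begin{assumption}[Low rank]\label{asm:lowrank}
We have $r_h=\ip{\phi_h}{\theta_h}$ and $p_h(\cdot|s,a)=\ip{\phi_h(s,a)}{\mu_h(\cdot)}$, where $\|\theta_h\|\le\sqrt d$ and $\|\int f\,\mathrm d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.
\end{assumption}

Under Asm.~\ref{asm:closure}, $Q_h^\star=\ip{\phi_h}{w_h^\star}$ for some $w_h^\star$. If several actions share a feature vector at a state, we keep only the first one, which does not change $V^\star$. We take $\pi_h^\star=\pi_h^{w_h^\star}$ as the optimal policy.

\begin{assumption}[Gap]\label{asm:gap}
$\dmin:=\inf\{\Delta_h(s,a):h\in[H],\ s\in\mathcal S,\ a\ne\pi_h^\star(s)\}>0$.
\end{assumption}

Tab.~\ref{tab} compares the bounds available under Asm.~\ref{asm:gap}.

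\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Reference & Setting & Regret & Guarantee\\
\midrule
\citet{papini} & closure, \uni & $d^2H^4/(\dmin\lambda_+^{3/2})$ & high prob.\\
\citet{papini} & low rank, \uni & $d^3H^5/\dmin$ & high prob.\\
\citet{cert} & low rank & $d^3H^5/\dmin$ & high prob.\\
\citet{zzx} & low rank, known $r$ & $(d^2H^3/\dmin+d^6H^5)\log^3K$ & expected\\
Thm.~\ref{thm:main} & closure, \lo & $d^2H^3/\dmin+d^3H^3$ & both\\
\midrule
\citet{zzx} & low rank & $\Omega(dH^3\log K/\dmin)$ & lower bound\\
Thm.~\ref{thm:lower} & low rank, \uni & $\Omega(d^2H^3/\dmin)$ & lower bound\\
\bottomrule
\end{tabular}
\caption{Gap-dependent bounds. Logarithms that do not involve $K$ are omitted.}\label{tab}
\end{table}

\section{Constant Regret under Bellman Closure}

Let $\rho_h^\star$ be the law of $s_h$ under $\pi^\star$, and set
\[
\phi_h^\star(s)=\phi_h(s,\pi_h^\star(s)),\qquad \Lambda_h^\star=\E_{s\sim\rho_h^\star}[\phi_h^\star(s)\phi_h^\star(s)^\top],\qquad U_h=\operatorname{Im}\Lambda_h^\star .
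\]
Let $\lambda_+\le1$ be the smallest positive eigenvalue of $\Lambda_1^\star,\dots,\Lambda_H^\star$, or $1$ if there is none. \uni asks that $\phi_h(s_h,a_h)\in U_h$ almost surely under \emph{every} policy. We constrain only the states that $\pi^\star$ visits.

\begin{assumption}[\lo: Locally Spanning Optimal FeaTures]\label{asm:lo}
For every $h$, for $\rho_h^\star$-almost every $s$ and for every $a$, we have $\phi_h(s,a)\in U_h$.
\end{assumption}

In a low-rank MDP the two conditions agree. Indeed, $\rho_{h+1}^\star(B)=0$ forces $\mu_h(B)\perp U_h$. By induction, \lo then makes the law of $s_h$ under any policy absolutely continuous with respect to $\rho_h^\star$. Under Bellman closure, \lo is strictly weaker.

\begin{example}\label{ex}
Let $H=d=2$. At the single initial state, the actions $a_1,a_2$ have features $e_1$ and $e_1/2$. Action $a_1$ leads to a state with features $e_1$ and $0$. Action $a_2$ leads with equal probability to one of two states, with features $(e_1\pm e_2)/2$ and $\pm e_2/2$. Closure holds because $P_1V_2^w=\max\{\ip{w}{e_1},0\}\ip{\phi_1}{e_1}$. For $\theta_1=\theta_2=e_1/2$, action $a_1$ is uniquely optimal everywhere and $U_1=U_2=\R e_1$. So \lo holds and \uni fails.

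For all reward parameters, the value of every policy depends only on $\ip{\theta_1}{e_1}$ and $\ip{\theta_2}{e_1}$. Playing $a_1$ twice gives a noisy observation of both. Consider the learner that does so in $\lceil k^{2/3}\rceil$ of the first $k$ episodes, and otherwise acts optimally for the resulting sample means. Its expected regret is $O(K^{2/3})$ for every parameter. On the instance above, the forced episodes are free and the error probabilities are summable, so its expected regret is bounded.
\end{example}

\subsection{\lo is Necessary for Constant Expected Regret}\label{sec:nec}

Thm.~5 of \citet{papini} asserts that \uni is necessary for arbitrary dynamics. Example~\ref{ex} shows that this needs amending outside the low-rank case, because features outside $U_h$ can cancel in expectation. The first case of their argument is unaffected, and it leads to the following statement, proved in App.~\ref{app:nec}. As in their theorem, the alternative reward parameters are unrestricted.

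\begin{proposition}\label{prop:nec}
Let $M$ have $\mathcal N(0,1)$ reward noise, satisfy Asm.~\ref{asm:closure} and~\ref{asm:gap}, and violate \lo. An algorithm with bounded expected regret in $M$ has linear expected regret in some MDP that differs from $M$ only in one vector $\theta_h$.
\end{proposition}

\subsection{\lo is Sufficient for Optimal Constant Regret}\label{sec:suff}

Our algorithm, \audit, plays a greedy policy while monitoring an upper bound on its gaps. When this bound exhausts a budget, it calls an exploration routine. It does not know $\dmin$, $\lambda_+$, or whether \lo holds.

We first change coordinates. By John's theorem, applied to the closed convex hull of $\{\pm\phi_h(s,a)\}$ within its span, we may assume
\begin{equation}\label{eq:john}
\|\phi_h(s,a)\|\le1,\qquad \|u\|\le\sqrt d\,\sup_{s,a}|\ip{\phi_h(s,a)}{u}|\quad\text{for all }u.
\end{equation}
The tie-breaking rule and the number $\lambda_+$ remain those of the original coordinates.

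\paragraph{The audited fit.}
Let $b(n)=8H\sqrt{d\log(2Hn)}$. Suppose we have $n$ episodes with states $s_h^i$, played features $\phi_h^i$ and observed rewards $\tilde r_h^i$. Set $\beta_{H+1}=\chi_{H+1}=0$ and compute, for $h=H,\dots,1$,
\begin{align*}
\Lambda_h&=I+\sum_i\phi_h^i\phi_h^{i\top},\qquad
\hat w_h=\Lambda_h^{-1}\sum_i\phi_h^i\big(\tilde r_h^i+V_{h+1}^{\hat w_{h+1}}(s_{h+1}^i)\big),\qquad \hat\pi_h=\pi_h^{\hat w_h},\\
\beta_h&=b(n)+(1+\chi_{h+1})\beta_{h+1},\\
\bar A_h(s,a)&=\ip{x}{\hat w_h}+\beta_h\|x\|_{\Lambda_h^{-1}},\quad\text{where }x=\phi_h(s,a)-\phi_h(s,\hat\pi_h(s)),\\
\chi_h^2&=\sum_i\ \max_{a:\,\bar A_h(s_h^i,a)\ge0}\|\phi_h(s_h^i,a)-\phi_h^i\|^2_{\Lambda_h^{-1}}.
\end{align*}
An action with $\bar A_h(s,a)\ge0$ is a \emph{candidate}. The \emph{charge} of a state is $c_h(s)=\max_a\bar A_h(s,a)\ge0$.

\paragraph{The algorithm \audit.}
Epoch $j=0,1,\dots$ has $n_j=2^jn_0$ episodes, where $n_0=1$ unless stated otherwise. Epoch $0$ runs $\expl(n_0)$. Epoch $j\ge1$ proceeds as follows.
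\begin{enumerate}
\item Compute the audited fit from the episodes of epoch $j-1$.
\item Play whole episodes with $\hat\pi$ for as long as the sum of the squared charges $c_h(s_h^k)^2$ met in this epoch is at most $b(n_j)^2$.
\item Run a fresh copy of $\expl(n_j)$ in the remaining episodes of the epoch, if any.
\end{enumerate}

\paragraph{The routine $\expl(n)$.}
Let $\iota=c_0\log(2dHn)$ for a large universal constant $c_0$. Let $\bar m=\lceil\log_2(2n)\rceil$ and $\alpha_m=2^{-m}/\iota$. For each stage $h$ and level $m\le\bar m$, the routine keeps an initially empty set $\D_{h,m}$ of transitions $(\phi_i,\tilde r_i,s_i')$ with weights $\omega_i\le1$. For $w=(w_1,\dots,w_H)$, define
\[
\Lambda_{h,m}=\alpha_m^2I+\sum_{i\in\D_{h,m}}\omega_i^2\phi_i\phi_i^\top,\qquad
\varepsilon_i(w)=\tilde r_i+V_{h+1}^{w_{h+1}}(s_i')-\ip{\phi_i}{w_h}.
\]
Let $\W_h=\{u:\sup_{s,a}|\ip{\phi_h(s,a)}{u}|\le H\}$. The confidence set $\C^k$ consists of the $w\in\prod_h\W_h$ that satisfied
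\begin{equation}\label{eq:test}
\Big\|\sum_{i\in\D_{h,m}}\omega_i^2\phi_i\varepsilon_i(w)\Big\|_{\Lambda_{h,m}^{-1}}\le\alpha_m\iota\Big(\sum_{i\in\D_{h,m}}\omega_i^2\varepsilon_i(w)^2\Big)^{1/2}+\alpha_mH\iota^2
\end{equation}
for all $h,m$ at the start of each of the routine's episodes $1,\dots,k$. These sets are compact and nested. If $\C^k$ is empty, the routine acts arbitrarily and records nothing. Otherwise, call the actions $\pi_h^{w_h}(s)$ with $w\in\C^k$ \emph{plausible}. Let $\tau_k$ be the first stage at which the current state has at least two plausible actions, or $H+1$ if there is none.
\begin{enumerate}
\item For $h<\tau_k$, play the only plausible action.
\item For $h=\tau_k$, play a plausible action of largest \emph{width} $\max_{w,w'\in\C^k}\ip{\phi_h(s,a)}{w_h-w_h'}$.
\item For $h>\tau_k$, play an action that maximizes $\max_{w\in\C^k}\ip{\phi_h(s,a)}{w_h}$.
\end{enumerate}
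Only the transitions with $h\ge\tau_k$ are \emph{recorded}. The level of a recorded transition with feature $\phi$ is the smallest $m\le\bar m$ such that $\|\phi\|_{\Lambda_{h,m}^{-1}}>\alpha_m$. The transition joins $\D_{h,m}$ with weight $\alpha_m/\|\phi\|_{\Lambda_{h,m}^{-1}}$. If there is no such $m$, its level is $\bar m+1$ and it joins no set.

\begin{theorem}\label{thm:main}
There are universal constants $c,p$ with the following properties. Under Bellman closure, Asm.~\ref{asm:gap} and \lo, \audit satisfies, for every $K$,
\[
\E R(K)\le c\Big(\frac{d^2H^3}{\dmin}+d^3H^3\Big)\log^p\frac{4dH^2}{\dmin\lambda_+}.
\]
For $\delta\in(0,1)$ and $n_0=\lceil4/\delta\rceil$, the same bound, with the argument of the logarithm divided by $\delta$, holds for $\sup_KR(K)$ with probability at least $1-\delta$. Under Bellman closure alone, and with $n_0=1$,
\[
\E R(K)\le c\big(d\sqrt{H^3K}+d^3H^3\big)\log^p(2dHK).
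\]
\end{theorem}

In low-rank MDPs, Thm.~\ref{thm:main} improves the leading term of \citet[Thm.~9]{papini} and \citet{cert} by a factor $dH^2$. Under Bellman closure, it improves \citet[Thm.~8]{papini} in $H$ and removes the polynomial dependence on $1/\lambda_+$. Like ELEANOR, \expl is not computationally efficient.

\paragraph{Proof sketch of Thm.~\ref{thm:main}.}
Suppose \expl records data in $N$ episodes. Its confidence sets adapt to the variance of the recorded data, which is of order $H^2N$ in total. The Bellman errors therefore sum to some $X$ of order at most $d\sqrt{H^3N}+d^3H^3$. On the other hand, an episode is recorded only if a suboptimal action is plausible, and this gives $N\le4X/\dmin$. Solving for $X$ bounds the regret of one epoch.

After polynomially many episodes, most trajectories of an epoch follow $\pi^\star$. By \lo, such trajectories then contribute nothing to $\chi_h$, and the others contribute little. Hence $\chi_h\le1/H$, and the radii $\beta_h$ grow only linearly across stages. From then on the budget is not exhausted, except on events whose total cost is bounded. Only logarithmically many epochs come earlier. The full proof is in App.~\ref{app:suff}.

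\subsection{Constant Regret without a Minimum Gap}\label{sec:nogap}

Let $\A_h^\gamma(s)=\{a\ne\pi_h^\star(s):\Delta_h(s,a)<\gamma\}$. Call $s$ \emph{$\gamma$-close} at stage $h$ if this set is nonempty. Let $F(\gamma)$ be the probability that $\pi^\star$ visits a $\gamma$-close state during an episode. Under \lo, with $\dagger$ denoting the pseudoinverse, define
\[
\ell_h(s,a)=\|\phi_h(s,a)-\phi_h^\star(s)\|_{(\Lambda_h^\star)^\dagger},\qquad
G_\gamma=\sum_{h=1}^H\E_{s\sim\rho_h^\star}\sum_{a\in\A_h^\gamma(s)}\frac{\ell_h(s,a)^2}{\Delta_h(s,a)}\in[0,\infty].
\]

\begin{theorem}\label{thm:nogap}
Assume Bellman closure and \lo. For every $\gamma\in(0,2H]$ with $F(\gamma)\le2^{-11}\lambda_+/H^3$ and every $K$, \audit satisfies
\[
\E R(K)\le c\Big(\frac{d^2H^3}{\gamma}+d^3H^3\Big)\log^p\frac{4dH^2}{\gamma\lambda_+}+c\,dH^4G_\gamma .
\]
\end{theorem}

Under Asm.~\ref{asm:gap}, the choice $\gamma=\dmin$ gives $F(\gamma)=G_\gamma=0$ and yields the first claim of Thm.~\ref{thm:main}. In general, $G_1<\infty$ implies $F(\gamma)\to0$ as $\gamma\to0$, so the expected regret is bounded. A sufficient condition is $\int_0^1F(\gamma)\gamma^{-2}\,\mathrm d\gamma<\infty$. Nothing is required of the gaps at states that $\pi^\star$ does not visit.

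\section{A Matching Lower Bound in Low-Rank MDPs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c'>0$ such that the following holds for all $d\ge26$, $H\ge4$, $\Delta\in(0,1/20]$ and $K\ge d^2H^3/\Delta^2$. For every algorithm there is a finite low-rank MDP with known deterministic rewards in $[0,1]$, unique optimal actions, $\dmin\ge\Delta$, and \uni features with $\lambda_+\ge c'/(dH)$, in which
\[
\E R(K)\ge c'\,\frac{d^2H^3}{\Delta}.
\]
\end{theorem}

For $\Delta\le1/d$, Thm.~\ref{thm:main} and~\ref{thm:lower} match up to logarithms. Thm.~\ref{thm:lower} also supplies the factor $d$ that \citet{zzx} obtained only for a class of optimistic algorithms. The construction has exponentially many actions in $d$; the bound of Thm.~\ref{thm:main} does not depend on their number.

\paragraph{Proof sketch of Thm.~\ref{thm:lower}.}
Each of the first $H/2$ stages hides one of $e^{\Omega(d)}$ unit vectors. Occasionally the learner must guess it. The guess shifts a transition probability by order $\epsilon\approx\Delta/H$, and the transition affects order $H$ later rewards. Online gradient descent predicts $n$ such transitions with log-loss regret $O(\epsilon\sqrt n)$, so a single probability law dominates all the hypotheses up to a factor $e^{O(\epsilon\sqrt n)}$. The vector therefore cannot be found before $\epsilon\sqrt n$ reaches order $d$. This costs order $d^2H^2/\Delta$ per stage. See App.~\ref{app:lower}.

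\section{Conclusions}

With spanning optimal features and a small gap, the minimax constant regret is $d^2H^3/\dmin$ up to logarithms, under Bellman closure as well as in low-rank MDPs. The upper bound holds in expectation, and it needs the spanning and gap conditions only along optimal trajectories. We have not optimized the logarithmic factors, the term $d^3H^3$, or the coefficient of $G_\gamma$. Our algorithm is not efficient, and we have not addressed representation selection.

\appendix

\section{Related Work}\label{app:related}

Spanning conditions for constant regret come from contextual bandits \citep{hao,leader}. The closest work to ours is \citet{papini}, from which we take the principle that low regret makes the design matrix grow like $\Lambda_h^\star$. \citet{he21} gave logarithmic regret bounds for low-rank MDPs, and \citet{sturm} study constant regret with learned features. In bandits, a margin exponent above one is known to permit bounded regret \citep{gz,bastani}. \citet{hu} use margin conditions, uniform over a policy class, in offline reinforcement learning. Playing greedily until a test calls for exploration is the idea of Greedy-First \citep{bastani}.

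\expl combines several known devices. Its confidence set ranges over whole parameter sequences, as in ELEANOR. Its levels and weights are those of \citet{save}. Lem.~\ref{lem:vector} is an empirical-variance form of their self-normalized inequality, proved with the potential of \citet{pinelis}. Testing a parameter against its own residuals follows \citet{voful}. Separating $V^\star$ from the rest of the regression target is standard in minimax analyses \citep{azar,he23,voql}. \citet{xu} distinguish states whose optimal action is already identified, and play the widest interval at the others. Starting the analysis of an episode at its first suboptimal step appears in \citet{dann} and \citet{zzx}. Here an observable version of that step also decides which data the routine keeps.

An $\Omega(d^2/\dmin)$ lower bound for linear contextual bandits appears in \citet{quasi}. Deriving lower bounds from a good sequential predictor is a classical method \citep{yb}.

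\section{Notation}

An episode \emph{deviates} at stage $h$ if $a_h\ne\pi_h^\star(s_h)$. For the analysis, we attach to each episode a \emph{shadow} $\bar s_1,\dots,\bar s_H$. It equals the real state sequence up to and including the state of the first deviation, and then continues under $\pi^\star$ with independent randomness. Whatever the learner does, each shadow is a trajectory of $\pi^\star$ that is independent of all earlier episodes. For a given block of episodes, $N_\gamma$ is the number of shadows that visit a $\gamma$-close state. Looking at the first deviation gives:
\begin{equation}\label{eq:first}
\text{if episode $k$ deviates, then $Y_k\ge\gamma$ or its shadow visits a $\gamma$-close state.}
\end{equation}

For a transition $(s,a,\tilde r,s')$ at stage $h$, the noise $\xi=\tilde r+V_{h+1}^\star(s')-Q_h^\star(s,a)$ is conditionally centered and $2H$-sub-Gaussian. We use $\lambda_+$ only through the inequalities
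\begin{equation}\label{eq:lambda}
\|\phi_h^\star(s)\|^2_{(\Lambda_h^\star)^\dagger}\le1/\lambda_+,\qquad \|\phi_h(s,a)-\phi_h(s,a')\|^2_{(\Lambda_h^\star)^\dagger}\le4/\lambda_+ .
\end{equation}
They hold whenever the vector inside the norm lies in $U_h$, and they do not depend on the coordinates.

\section{\lo is Necessary: Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Since \lo fails, there are a stage $h$ and a unit vector $v\perp U_h$ such that $V_h^v>0$ on a set of positive $\rho_h^\star$-measure. Also $V_h^v\ge\ip{\phi_h^\star}{v}=0$ almost everywhere. Let $M'$ have parameter $\theta_h+tv$. Consider the policy that follows $\pi^\star$, except that it uses $\pi_h^v$ at stage $h$. It shows that, for $t$ large enough, the optimal value of $M'$ exceeds that of $M$ by at least $1$.

In an episode without deviation, $\ip{\phi_h}{v}=0$ almost surely. Hence every policy satisfies $\E^\pi|\ip{\phi_h}{v}|\le\Delta(\pi)/\dmin$. This has two consequences. First, the suboptimality $\Delta'(\pi)$ in $M'$ satisfies
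\[
\Delta'(\pi)+t\Delta(\pi)/\dmin\ge1 .
\]
Second, if $\sum_k\E\Delta(\pi_k)\le C$ in $M$, then the laws $\PP,\PP'$ of any finite history in $M,M'$ satisfy $\mathrm{KL}(\PP,\PP')\le C':=t^2C/(2\dmin)$.

The Bretagnolle--Huber inequality gives $\int\min(\mathrm d\PP,\mathrm d\PP')\ge e^{-C'}/2$. Therefore
\[
\E'\Delta'(\pi_k)+\frac{t}{\dmin}\E\Delta(\pi_k)\ge\frac{e^{-C'}}2\qquad\text{for all }k.
\]
The second term tends to zero, so the regret in $M'$ is linear.\qed

\section{\lo is Sufficient: Proofs of Sections~\ref{sec:suff} and~\ref{sec:nogap}}\label{app:suff}

\subsection{The Regret of One Epoch}

This subsection assumes only Bellman closure. The symbol $\lesssim$ hides a universal constant times a fixed power of $\log(2dHn)$.

\begin{lemma}\label{lem:explore}
Run $\expl(n)$ for at most $n$ episodes. With probability at least $1-n^{-3}$, for all $\gamma>0$,
\[
\sum_kY_k\lesssim\frac{d^2H^3}{\gamma}+d\sqrt{H^3N_\gamma}+d^3H^3 .
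\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Concentration.}
For a transition $i$ at stage $h$ and $w'\in\W_{h+1}$, let
\[
\zeta_i(w')=(V_{h+1}^{w'}-V_{h+1}^\star)(s_i')-P_h(V_{h+1}^{w'}-V_{h+1}^\star)(s_i,a_i)\in[-4H,4H],
\]
with $\zeta_i=0$ if $h=H$. Whether a transition is recorded, its level and its weight are all determined before its outcome. Moreover, $\|\omega_i\phi_i\|_{\Lambda_{h,m}^{-1}}=\alpha_m$ just before it joins $\D_{h,m}$. So Lem.~\ref{lem:vector} applies to each pair $(h,m)$ with $x_i=\omega_i\phi_i$. We apply it in two ways.
\begin{itemize}
\item With noise $\omega_i\xi_i$, $B=H\sqrt\iota$ and $\delta=(2dHn)^{-10}$.
\item With noise $\omega_i\zeta_i(w')$ and $B=4H$, for each $w'$ in a $1/n$-net of $\W_{h+1}$. By \eqref{eq:john}, the net has at most $(3nH\sqrt d)^d$ points, and we divide $\delta$ by this number.
\end{itemize}
Passing to the nearest net point changes each $\zeta_i$ by at most $2/n$, and so changes the left side of \eqref{eq:zeta} below by at most $2\alpha_m$. For $c_0$ large, we conclude that with probability at least $1-n^{-3}/2$ the following hold throughout the run. The parameter $w^\star$ passes every test \eqref{eq:test}, since $\varepsilon_i(w^\star)=\xi_i$. Every squared reward noise is at most $\iota$. For all $h,m$ and $w'\in\W_{h+1}$,
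\begin{equation}\label{eq:zeta}
\Big\|\sum_{i\in\D_{h,m}}\omega_i^2\phi_i\zeta_i(w')\Big\|_{\Lambda_{h,m}^{-1}}\lesssim\alpha_m\Big(d\sum_{i\in\D_{h,m}}\zeta_i(w')^2\Big)^{1/2}+\alpha_mdH .
\end{equation}

\textbf{Step 2. One episode.}
Fix an episode with $w^\star\in\C^k$, and write $\tau=\tau_k$. Let $\overline V_h$ and $\underline V_h$ be the pointwise maximum and minimum of $V_h^{w_h}$ over $\C^k$. Let $W_h=\overline V_h-\underline V_h\le2H$, and
\[
\mathrm{err}_h(s,a)=\max_{w\in\C^k}\big|\ip{\phi_h(s,a)}{w_h}-r_h(s,a)-P_hV_{h+1}^{w_{h+1}}(s,a)\big|\le3H .
\]
Let $\bar\pi$ be the optimistic rule used after $\tau$, and let $D_h(s)=\E^{\bar\pi}[\sum_{i\ge h}\mathrm{err}_i(s_i,a_i)\mid s_h=s]$. For $a=\bar\pi_h(s)$ we have
\[
\overline V_h(s)\le(r_h+P_h\overline V_{h+1}+\mathrm{err}_h)(s,a),\qquad
\underline V_h(s)\ge(r_h+P_h\underline V_{h+1}-\mathrm{err}_h)(s,a).
\]
Backward induction gives $V_h^{\bar\pi}-D_h\le\underline V_h\le V_h^\star\le\overline V_h\le V_h^{\bar\pi}+D_h$. Thus
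\begin{equation}\label{eq:WD}
W_h\le2D_h,\qquad V_h^\star-V_h^{\bar\pi}\le D_h .
\end{equation}

The action $\pi_h^\star(s)$ is always plausible, so there is no deviation before $\tau$. In particular $Y_k=0$ if $\tau=H+1$. Suppose $\tau\le H$, and let $\E_k$ condition on the history up to $(s_\tau,a_\tau)$. Set
\[
T_k=\sum_{h\ge\tau}\mathrm{err}_h(s_h,a_h),\qquad X_k=\E_kT_k=(\mathrm{err}_\tau+P_\tau D_{\tau+1})(s_\tau,a_\tau).
\]
The width of $a_\tau$ is at most $(2\,\mathrm{err}_\tau+P_\tau W_{\tau+1})(s_\tau,a_\tau)\le2X_k$. Hence every plausible action has width at most $2X_k$. For a plausible $a=\pi_\tau^{w_\tau}(s_\tau)$, this gives
\[
\Delta_\tau(s_\tau,a)\le\ip{\phi_\tau(s_\tau,a)-\phi_\tau^\star(s_\tau)}{w_\tau-w_\tau^\star}\le4X_k .
\]
Apply this to $a_\tau$ together with \eqref{eq:WD}, and then to a plausible action other than $\pi_\tau^\star(s_\tau)$. Since $s_\tau$ lies on the shadow, we get
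\begin{equation}\label{eq:XY}
\E_kY_k\le5X_k,\qquad\text{and either $4X_k\ge\gamma$ or the shadow visits a $\gamma$-close state.}
\end{equation}

Next, set $\bar\zeta_h=W_{h+1}(s_{h+1})+P_hW_{h+1}(s_h,a_h)$ and
\[
\Xi_k=\sum_{h\ge\tau}\Big[\big(V_{h+1}^\star(s_{h+1})-P_hV_{h+1}^\star(s_h,a_h)\big)^2+d\,\bar\zeta_h^2\Big]\le20dH^3 .
\]
By \eqref{eq:WD}, $\E_k\bar\zeta_h^2\le4\E_kW_{h+1}(s_{h+1})^2\le16HX_k$ for $h\ge\tau$. By telescoping, the first terms of $\Xi_k$ have total conditional expectation at most
\[
\E_k\sum_{h\ge\tau}\Big[V_h^\star(s_h)^2-\big(P_hV_{h+1}^\star(s_h,a_h)\big)^2\Big]\le2H\,\E_k\sum_{h\ge\tau}\big(1+\Delta_h(s_h,a_h)\big)\le2H^2+10HX_k .
\]
Therefore
\begin{equation}\label{eq:Xi}
\E_k\Xi_k\le2H^2+26dH^2X_k .
\end{equation}
We set $T_k=X_k=\Xi_k=0$ if $\tau_k=H+1$ or $w^\star\notin\C^k$.

\textbf{Step 3. Summing the Bellman errors.}
Work on the event of Step 1. Let $\Sigma_h=\sum_i(\xi_i^2+d\bar\zeta_i^2)$, summed over all recorded transitions of stage $h$. Here $\bar\zeta_i$ is computed with the confidence set of the episode that contains $i$.

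Fix $w\in\C^k$. By closure, $\ip{\phi_h}{w_h}-r_h-P_hV_{h+1}^{w_{h+1}}=\ip{\phi_h}{u}$ for some $u$, and $\|u\|\le3H\sqrt d$ by \eqref{eq:john}. Then $\varepsilon_i(w)=\xi_i+\zeta_i(w_{h+1})-\ip{\phi_i}{u}$. So, at the start of episode $k$,
\[
\Lambda_{h,m}u=\alpha_m^2u+\sum_{i\in\D_{h,m}}\omega_i^2\phi_i\big(\xi_i+\zeta_i(w_{h+1})-\varepsilon_i(w)\big).
\]
The confidence sets are nested and contain $w^\star$, so $|\zeta_i(w_{h+1})|\le\bar\zeta_i$. In particular,
\[
\Big(\sum_{i\in\D_{h,m}}\omega_i^2\varepsilon_i(w)^2\Big)^{1/2}\le2\sqrt{\Sigma_h}+\|u\|_{\Lambda_{h,m}} .
\]
Take the $\Lambda_{h,m}^{-1}$-norm of the identity above, and use \eqref{eq:zeta} and the tests \eqref{eq:test} for $w^\star$ and $w$. The term $\|u\|_{\Lambda_{h,m}}$ appears on the right with coefficient $\alpha_m\iota\le1/2$, so it can be absorbed:
\[
\|u\|_{\Lambda_{h,m}}\lesssim\alpha_m\big(\sqrt{\Sigma_h}+dH\big).
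\]
A transition of level $m\ge2$ has $\|\phi\|_{\Lambda_{h,m-1}^{-1}}\le\alpha_{m-1}=2\alpha_m$. By Cauchy--Schwarz, its error satisfies $\mathrm{err}_h\lesssim\alpha_m^2(\sqrt{\Sigma_h}+dH)$.

Each insertion multiplies $\det\Lambda_{h,m}$ by $1+\alpha_m^2$, and the total growth is at most $(1+n/\alpha_m^2)^d$. So level $m$ contains $\lesssim d/\alpha_m^2$ transitions. This also holds for $m=\bar m+1$, because $n\le\alpha_{\bar m+1}^{-2}$. Level $1$ contains $\lesssim d$ transitions, each with error at most $3H$. Summing over levels and stages,
\begin{equation}\label{eq:T}
\sum_kT_k\lesssim d\Big(H\sum_h\Sigma_h\Big)^{1/2}+d^2H^2 .
\end{equation}

\textbf{Step 4. Concluding the proof.}
Let $X=\sum_kX_k$, and let $N$ be the number of episodes with $\tau_k\le H$. Apply Prop.~\ref{prop:std}(c) to $T_k$, to $\Xi_k$ and to $Y_k\one\{w^\star\in\C^k\}$, conditioning in each episode on the history up to stage $\tau_k$. By \eqref{eq:XY} and \eqref{eq:Xi}, outside a further event of probability $n^{-3}/2$,
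\[
X\lesssim\sum_kT_k+H^2,\qquad\sum_k\Xi_k\lesssim H^2N+dH^2X+dH^3,\qquad\sum_kY_k\lesssim X+H^2 .
\]
The bound on the reward noise gives $\sum_h\Sigma_h\le2\iota HN+2\sum_k\Xi_k$, and \eqref{eq:XY} gives $N\le4X/\gamma+N_\gamma$. Substituting into \eqref{eq:T},
\[
X\lesssim\Big[\Big(\frac{d^2H^3}{\gamma}+d^3H^3\Big)X\Big]^{1/2}+d\sqrt{H^3N_\gamma}+d^2H^2 .
\]
Solving for $X$ proves the lemma.
\end{proof}

For the fit computed from an epoch of length $n$, let
\[
u_h=\hat w_h-w_h^\star,\qquad Z_h=\Big\|\sum_i\phi_h^i\xi_h^i\Big\|_{\Lambda_h^{-1}}+H\sqrt d .
\]
Call the epoch \emph{accurate} if $\max_hZ_h\le b(n)$. By Prop.~\ref{prop:std}(a) with $\delta=1/(Hn^3)$, this has probability at least $1-n^{-3}$ given the earlier epochs.

\begin{lemma}\label{lem:cert}
The fit of an accurate epoch satisfies, for all $h$ and $s$, and with $u_{H+1}=0$,
\[
\|u_h\|_{\Lambda_h}\le Z_h+(1+\chi_{h+1})\|u_{h+1}\|_{\Lambda_{h+1}}\le\beta_h,\qquad\Delta_h(s,\hat\pi_h(s))\le c_h(s).
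\]
\end{lemma}

\begin{proof}
If $\|u_h\|_{\Lambda_h}\le\beta_h$, then $\bar A_h(s,\pi_h^\star(s))\ge\Delta_h(s,\hat\pi_h(s))\ge0$. This gives the second claim and shows that $\pi_h^\star(s)$ is a candidate. So is $\hat\pi_h(s)$.

We prove the first claim by backward induction. With $y_i=(V_{h+1}^{\hat w_{h+1}}-V_{h+1}^\star)(s_{h+1}^i)$,
\[
\Lambda_hu_h=\sum_i\phi_h^i\xi_h^i-w_h^\star+\sum_i\phi_h^iy_i .
\]
We have $\|w_h^\star\|\le H\sqrt d$ and $\|\sum_i\phi_h^iy_i\|_{\Lambda_h^{-1}}\le\|y\|_2$, so $\|u_h\|_{\Lambda_h}\le Z_h+\|y\|_2$. For $h=H$, $y=0$. For $h<H$, the number $y_i$ lies between the values of $\ip{\phi_{h+1}(s_{h+1}^i,a)}{u_{h+1}}$ at the actions chosen by $\pi^\star$ and $\hat\pi$. Both are candidates by the induction hypothesis. Hence
\[
|y_i|\le|\ip{\phi_{h+1}^i}{u_{h+1}}|+\|u_{h+1}\|_{\Lambda_{h+1}}\max_{a\text{ candidate}}\|\phi_{h+1}(s_{h+1}^i,a)-\phi_{h+1}^i\|_{\Lambda_{h+1}^{-1}} .
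\]
It follows that $\|y\|_2\le(1+\chi_{h+1})\|u_{h+1}\|_{\Lambda_{h+1}}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
There is a function $S(n)=c_1d^2H^3\log^{p_1}(2dHn)\ge b(n)^2$, with universal $c_1,p_1$, such that the following holds. Consider an epoch of length $n$ whose predecessor, if any, is accurate, and in which the event of Lem.~\ref{lem:explore} holds if \expl is called. Then, for all $\gamma>0$,
\[
\sum_{k\in\text{epoch}}Y_k\le S(n)\Big(\frac1\gamma+d\Big)+\sqrt{S(n)N_\gamma}.
\]
\end{lemma}

\begin{proof}
Consider all greedy episodes except the last. By Lem.~\ref{lem:cert} and the budget rule, they satisfy $\sum_kY_k^2\le H\sum_{k,h}c_h(s_h^k)^2\le Hb(n)^2$. By \eqref{eq:first}, at most $N_\gamma$ of them have $0<Y_k<\gamma$. So the greedy episodes, including the last, contribute at most
\[
Hb(n)^2/\gamma+\sqrt{Hb(n)^2N_\gamma}+2H^2 .
\]
Add the bound of Lem.~\ref{lem:explore}.
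\end{proof}

\subsection{The End of Exploration}

We now assume \lo. Call a state \emph{regular} at stage $h$ if $\phi_h(s,a)-\phi_h(s,a')\in U_h$ for all $a,a'$. Part (a) of the next lemma is due to \citet{gm}, and to \citet[Lem.~2.2]{fan} for this tie-breaking rule.

\begin{lemma}\label{lem:structure}
(a) For every policy $\pi=(\pi_h^{w_h})_h$, each $Q_h^\pi$ is linear in $\phi_h$.
(b) Under every policy, all visited states are almost surely regular.
\end{lemma}

\begin{proof}
(a) Work in the coordinates that define the tie-breaking rule. Given $w$ and $v$, let $w(t)=w+\sum_{i\le d}t^ie_i$. The quotient
\[
t^{-d-1}\big(V_{h+1}^{w(t)+t^{d+1}v}-V_{h+1}^{w(t)}\big)(s)
\]
is bounded by $\|v\|$. For each $s$, it equals $\ip{\phi_{h+1}(s,\pi_{h+1}^w(s))}{v}$ for all small $t>0$. Its image under $P_h$ is linear by closure. Linear functions form a finite-dimensional space, so by dominated convergence the image of the limit is linear too. Conclude by backward induction.

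(b) Fix $v\perp U_h$. Let $f_h=V_h^v+V_h^{-v}\ge0$, and let $f_i=\max_aP_if_{i+1}(\cdot,a)$ for $i<h$. By closure and induction, $P_if_{i+1}=\ip{\phi_i}{x_i}$ and $f_i=V_i^{x_i}$ for some $x_i$. By \lo, $f_h=0$ holds $\rho_h^\star$-a.e. If $f_{i+1}=0$ holds $\rho_{i+1}^\star$-a.e., then $x_i\perp U_i$, and \lo gives $f_i=0$ $\rho_i^\star$-a.e. Therefore $\E^\pi f_h(s_h)\le\E_\mu f_1=0$ for every $\pi$. This means that all feature differences at $s_h$ are almost surely orthogonal to $v$. Let $v$ range over a basis of $U_h^\perp$.
\end{proof}

Fix $\gamma$ as in Thm.~\ref{thm:nogap}, and let $\eta=\lambda_+/(128H^3)$, so that $F(\gamma)\le\eta/16$. Let $\kappa$ be the least integer such that
\begin{equation}\label{eq:kappa}
\eta\gamma^2n\ge16\,S(n)(1+d\gamma)\qquad\text{for all }n\ge\kappa .
\end{equation}
Call an epoch of length $n\ge\kappa$ \emph{typical} if its shadows satisfy
\[
N_\gamma\le\frac{\eta n}2\qquad\text{and}\qquad\sum_k\phi_h^\star(\bar s_h^k)\phi_h^\star(\bar s_h^k)^\top\succeq\frac n2\Lambda_h^\star\quad\text{for all }h.
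\]
By \eqref{eq:lambda} and Prop.~\ref{prop:std}(b), applied in $U_h$, this fails with probability at most $2^{-\eta n/2}+dHe^{-n\lambda_+/8}$. That is at most $n^{-3}$, because \eqref{eq:kappa} and $\gamma\le2H$ give $\eta n\ge256\,d\log(2Hn)$.

Let $E_j$ be the event that epoch $j$ is accurate, satisfies the event of Lem.~\ref{lem:explore} if it calls \expl, and is typical if $n_j\ge\kappa$. Let $E_{-1}$ be the sure event. Then
\begin{equation}\label{eq:fail}
\PP(E_j^c)\le3n_j^{-3}.
\end{equation}

\begin{lemma}\label{lem:good}
Let $n=n_j\ge\kappa$. Almost surely on $E_{j-1}\cap E_j$, the fit of epoch $j$ has the following properties.
\begin{itemize}
\item[(a)] At every regular state, every candidate has gap less than $\gamma$.
\item[(b)] $\|u_h\|_{\Lambda_h^\star}\le6\sum_iZ_i/\sqrt n$ for all $h$.
\item[(c)] If $E_{j+1}$ also holds, then all episodes of epoch $j+1$ are greedy.
\end{itemize}
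\end{lemma}

\begin{proof}
Call an episode \emph{clean} if it does not deviate and its shadow visits no $\gamma$-close state. By \eqref{eq:first}, Lem.~\ref{lem:epoch} and \eqref{eq:kappa}, the number of episodes of epoch $j$ that are not clean is at most
\[
N_\gamma+\frac1\gamma\sum_kY_k\le\frac{\eta n}2+\frac{\eta n}{16}+\frac{\eta n}4\le\eta n .
\]
A clean episode coincides with its shadow. Also, $\phi_h^\star\phi_h^{\star\top}\preceq\Lambda_h^\star/\lambda_+$ along shadows, by \eqref{eq:lambda}. Hence
\[
\Lambda_h\succeq\Big(\frac n2-\frac{\eta n}{\lambda_+}\Big)\Lambda_h^\star\succeq\frac n4\Lambda_h^\star .
\]
For $x\in U_h$ and any $y$, we then have $|\ip xy|\le\|x\|_{(\Lambda_h^\star)^\dagger}\,2\|y\|_{\Lambda_h}/\sqrt n$. So every feature difference $x$ at a regular state satisfies
\[
\|x\|_{\Lambda_h^{-1}}\le\nu:=4/\sqrt{n\lambda_+}.
\]

We show by backward induction that $\chi_h\le1/H$. If this holds at all later stages, then $\beta_h\le b(n)\sum_{i=0}^{H-1}(1+1/H)^i\le2Hb(n)$. Let $a$ be a candidate at a regular state $s$. Since $\hat\pi$ is greedy, $\ip{\phi_h(s,a)-\phi_h^\star(s)}{\hat w_h}\ge-\beta_h\nu$. By Lem.~\ref{lem:cert} and \eqref{eq:kappa},
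\[
\Delta_h(s,a)\le2\beta_h\nu\le\frac{16Hb(n)}{\sqrt{n\lambda_+}}<\gamma .
\]
This is (a) at stage $h$. At a regular state that is not $\gamma$-close, the only candidate is therefore $\pi_h^\star(s)$. All visited states are regular by Lem.~\ref{lem:structure}(b). So clean episodes contribute nothing to $\chi_h^2$, and each other episode contributes at most $\nu^2$. Thus $\chi_h^2\le\eta n\nu^2\le1/H^2$, which completes the induction.

Unrolling Lem.~\ref{lem:cert} now gives $\|u_h\|_{\Lambda_h}\le3\sum_iZ_i$, and (b) follows.

For (c), at a regular state that is not $\gamma$-close we have $\hat\pi_h(s)=\pi_h^\star(s)$ and $c_h(s)=0$. So a greedy episode has a nonzero charge only if its shadow visits a $\gamma$-close state. On $E_{j+1}$ there are at most $\eta n$ such episodes. Each charge is at most $\beta_h\nu$, so the squared charges sum to at most
\[
\eta n\cdot H\cdot\frac{64H^2b(n)^2}{n\lambda_+}\le b(n)^2\le b(2n)^2 .\qedhere
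\]
\end{proof}

The next lemma bounds the loss of a greedy policy using only the state distributions of $\pi^\star$.

\begin{lemma}\label{lem:greedy}
Let $\hat\pi_h=\pi_h^{\hat w_h}$. Suppose that, for all $h$, we have $\|\hat w_h-w_h^\star\|_{\Lambda_h^\star}\le\epsilon$, and $\Delta_h(s,\hat\pi_h(s))<\gamma$ for $\rho_h^\star$-a.e.\ $s$. Then
\[
\Delta(\hat\pi)\le3\epsilon\sum_h\E_{s\sim\rho_h^\star}\sum_{a\in\A_h^\gamma(s)}\ell_h(s,a)\,\one\{\Delta_h(s,a)\le\epsilon\,\ell_h(s,a)\}.
\]
\end{lemma}

\begin{proof}
Let $\hat\ell_h(s)=\ell_h(s,\hat\pi_h(s))$. Greediness and \lo give $\Delta_h(s,\hat\pi_h(s))\le\epsilon\hat\ell_h(s)$ almost everywhere. The function $\hat\ell_h$ vanishes almost everywhere outside the $\gamma$-close states. By \eqref{eq:lambda}, $\E_{\rho_h^\star}\hat\ell_h^2\le4F(\gamma)/\lambda_+\le1/H^2$.

Let $g_h=V_h^\star-V_h^{\hat\pi}$ and $\sigma_h=\|g_h\|_{L^2(\rho_h^\star)}$. By Lem.~\ref{lem:structure}(a), $P_hg_{h+1}=\ip{\phi_h}{x_h}$ for some $x_h$. Jensen's inequality gives $\|x_h\|_{\Lambda_h^\star}\le\sigma_{h+1}$. So, almost everywhere,
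\[
0\le g_h(s)=\Delta_h(s,\hat\pi_h(s))+\ip{\phi_h(s,\hat\pi_h(s))}{x_h}\le(\epsilon+\sigma_{h+1})\hat\ell_h(s)+\ip{\phi_h^\star(s)}{x_h}.
\]
Taking $L^2$ norms gives $\epsilon+\sigma_h\le(1+1/H)(\epsilon+\sigma_{h+1})$, hence $\epsilon+\sigma_h\le3\epsilon$. Taking expectations then gives
\[
\E_{\rho_h^\star}g_h\le3\epsilon\,\E_{\rho_h^\star}\hat\ell_h+\E_{\rho_{h+1}^\star}g_{h+1}.
\]
Sum over $h$. Whenever $\hat\ell_h(s)\ne0$, it is one of the terms of the inner sum in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nogap}}

Let $L=\log(4dH^2/(\gamma\lambda_+))$. Here $\lesssim$ hides a universal constant times a fixed power of $L$. By \eqref{eq:kappa},
\[
\kappa\lesssim\frac{d^2H^3(1+d\gamma)}{\eta\gamma^2},\qquad\log(2dH\kappa)=O(L).
\]
We bound $\E\sum_{k\ge1}Y_k$, which is at least $\E R(K)$ for every $K$.

\textbf{Step 1. Failures.}
Consider the cost of epoch $j$ on the event that one of $E_{j-3},\dots,E_j$ fails, ignoring negative indices. By \eqref{eq:fail}, its expectation is $O(H^2n_j^{-2})$. These terms sum to $O(H^2)$.

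\textbf{Step 2. Early epochs.}
There are $O(L)$ epochs of length $n<4\kappa$. In each of them, $\E N_\gamma=nF(\gamma)\le\eta\kappa$. By Lem.~\ref{lem:epoch} and Jensen's inequality, the expected cost of each, apart from failures, is at most
\[
S(n)\Big(\frac1\gamma+d\Big)+\sqrt{S(n)\eta\kappa}\lesssim\frac{d^2H^3}{\gamma}+d^3H^3 .
\]

\textbf{Step 3. An estimation error without logarithms.}
For $n_j\ge2\kappa$, let $\mathcal E_j=E_{j-2}\cap E_{j-1}\cap E_j$. Let $B_j=6\cdot\one_{\mathcal E_j}\sum_hZ_h$, where $Z_h$ is computed from epoch $j$. We claim that
\begin{equation}\label{eq:moment}
\|B_j\|_{L^4}\le\bar B:=30H^2\sqrt d .
\end{equation}
Condition on the earlier epochs. Draw $n_j$ independent episodes of the current greedy policy, and reveal them to the learner for as long as it stays greedy. On $\mathcal E_j$ they make up the whole epoch, by Lem.~\ref{lem:good}(c). So it suffices to bound $Z_h$ for this independent sample.

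Given all the stage-$h$ state-action pairs of the sample, the $\xi_h^i$ are independent and $2H$-sub-Gaussian. Since $\sum_i\phi_h^i\phi_h^{i\top}\preceq\Lambda_h$, each coordinate of $\Lambda_h^{-1/2}\sum_i\phi_h^i\xi_h^i$ is $2H$-sub-Gaussian. Its fourth moment is thus at most $16(2H)^4$. Minkowski's inequality for the squared coordinates gives $\|Z_h\|_{L^4}\le4H\sqrt d+H\sqrt d$. This proves \eqref{eq:moment}.

\textbf{Step 4. Late epochs.}
Let $\hat\pi^j$ be the policy fitted on epoch $j$, where $n_j\ge2\kappa$. By Lem.~\ref{lem:good}(c), the expected cost of epoch $j+1$, apart from failures, is at most $2n_j\E[\one_{\mathcal E_j}\Delta(\hat\pi^j)]$. By Lem.~\ref{lem:good}(a,b), Lem.~\ref{lem:greedy} applies on $\mathcal E_j$ with $\epsilon=B_j/\sqrt{n_j}$. Writing $t=\Delta_h(s,a)/\ell_h(s,a)$, the total cost of these epochs is at most
\[
6\sum_h\E_{s\sim\rho_h^\star}\sum_{a\in\A_h^\gamma(s)}\ell_h(s,a)\sum_j\sqrt{n_j}\;\E\big[B_j\one\{B_j\ge t\sqrt{n_j}\}\big].
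\]
We may assume $G_\gamma<\infty$, so that $t>0$ almost surely. By \eqref{eq:moment}, the $j$-th term of the last sum is at most $\min\{\bar B\sqrt{n_j},\,\bar B^4/(t^3n_j)\}$. Splitting at $\sqrt{n_j}=\bar B/t$ gives two geometric series, whose total is at most $6\bar B^2/t$. The late epochs therefore cost at most $36\bar B^2G_\gamma=O(dH^4G_\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The first claim is Thm.~\ref{thm:nogap} with $\gamma=\dmin$.

For the second claim, keep $\gamma=\dmin$, so that no state is $\gamma$-close. With $n_0=\lceil4/\delta\rceil$, \eqref{eq:fail} shows that all the $E_j$ hold with probability at least $1-\delta/2$. Let $j$ be the first epoch with $n_j\ge\kappa$, so $n_j\le\max\{n_0,2\kappa\}$. By Lem.~\ref{lem:good}(a,c), all later episodes have $Y_k=0$. By Lem.~\ref{lem:epoch},
\[
\sum_{k\ge1}Y_k\le(j+1)\,S(n_j)\Big(\frac1{\dmin}+d\Big).
\]
Prop.~\ref{prop:std}(c) gives $\sup_KR(K)\le2\sum_{k\ge1}Y_k+4H^2\log(4/\delta)$ with probability at least $1-\delta/2$.

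For the last claim, apply Lem.~\ref{lem:epoch} with $N_\gamma\le n$ and $\gamma\to\infty$. Its hypotheses fail with probability $O(n^{-3})$ and do not involve \lo. Sum over the epochs of length at most $K$.\qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Step 1. The instances.}
Let $d'=d-3$ and $\epsilon=20\Delta/H\le1/4$. Let $\A$ be a maximal subset of $\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-d'/8}$ of the cube, so $|\A|\ge e^{d'/8}$. Fix $a_0\in\A$. The unknown parameters are $v_1,\dots,v_H\in\A$.

A state consists of a mode $y\in\{0,1\}$ and a type. The initial mode is uniform. The type is drawn independently at every stage. It is \emph{decision} with probability $1/H$. It is \emph{probe} $z$ with probability $1/(2d'H)$, for each $z\in\{\pm e_1,\dots,\pm e_{d'}\}$. Otherwise it is \emph{ordinary}. At stages $h>H/2$, decision states behave as ordinary ones. For an action $a$, define $(q,r,x)$ as follows.
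\[
\begin{array}{lccc}
\text{type}&q&r&x\\\hline
\text{ordinary}&y&(y+\one\{a=a_0\})/3&0\\
\text{probe }z&1/2&(y+\one\{a=a_0\})/3&z\\
\text{decision}&1/2&(y+1)/3&a
\end{array}
\]
The reward is $r$, and the next mode equals $1$ with probability $q+\epsilon\ip{x}{v_h}$. The feature vector is $\phi_h=\frac12(1,q,r,x)\in\R^d$. It has norm at most one and does not depend on the unknown parameters.

\textbf{Step 2. Checking the assumptions.}
Rewards are linear with $\theta_h=(0,0,2,0)$. If $f_y$ denotes the average of $f(y,\cdot)$ over types, then
\[
P_hf=\big\langle\phi_h,\ 2\big(f_0,\ f_1-f_0,\ 0,\ \epsilon(f_1-f_0)v_h\big)\big\rangle .
\]
The second vector has norm at most $\sqrt{21}\,\|f\|_\infty$, so Asm.~\ref{asm:lowrank} holds.

Let $\delta_h$ be the difference between the type averages of $V_h^\star$ in modes $1$ and $0$. At an ordinary state the difference is $1/3+\delta_{h+1}$, and at the other states it is $1/3$. Hence $\delta_h\ge1/3+(1-2/H)\delta_{h+1}$, with $\delta_{H+1}=0$. For $h\le H/2$ this gives
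\[
\delta_{h+1}\ge\frac H6\big(1-(1-2/H)^{H-h}\big)\ge\frac H6(1-e^{-1})\ge\frac H{10}.
\]
At a decision state with $h\le H/2$, the optimal action is $v_h$, and every other action has gap $\epsilon(1-\ip a{v_h})\delta_{h+1}\ge\Delta$. At all other states, $a_0$ is optimal and the gaps are $1/3$. So optimal actions are unique and $\dmin\ge\Delta$.

At every stage, each mode has probability at least $1/4$ and is independent of the type. For $u=(u',u'')\in\R^3\times\R^{d'}$, the ordinary and probe states therefore give
\[
4u^\top\Lambda_h^\star u\ge\frac1{4H}\sum_{y\in\{0,1\}}\Big[\big\langle u',(1,y,\tfrac{y+1}3)\big\rangle^2+\big\langle u',(1,\tfrac12,\tfrac{y+1}3)\big\rangle^2\Big]+\frac{\|u''\|^2}{d'H}.
\]
The four vectors in the sum span $\R^3$. Thus $\Lambda_h^\star\succeq c'I/(dH)$, and \uni holds.

\textbf{Step 3. One law that dominates all hypotheses.}
Let the algorithm run indefinitely, continuing arbitrarily after episode $K$. Fix $h\le H/2$ and all parameters other than $v_h$. A \emph{trial} is a visit to a decision or probe state at stage $h$. Let $x_t$ be the vector $x$ of trial $t$, and let $\sigma_t=\pm1$ according to whether the next mode is $1$ or $0$. The likelihood of a history depends on $v_h=v$ only through the factors $e^{-f_t(v)}$, where
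\[
f_t(v)=-\log\big(\tfrac12+\sigma_t\epsilon\ip{x_t}{v}\big).
\]
On the unit ball, $f_t$ is convex and its gradient has norm at most $4\epsilon$.

Let $n=\lfloor(d'/(64\epsilon))^2\rfloor\ge1$. Run projected online gradient descent \citep{zink} on the unit ball, from $\hat v_1=0$, with step size $\varrho=1/(4\epsilon\sqrt n)$. Telescoping $\|\hat v_i-v\|^2$ gives, for every outcome sequence, every $t\le n$ and every $v\in\A$,
\[
\sum_{i\le t}\big(f_i(\hat v_i)-f_i(v)\big)\le\frac1{2\varrho}+8\varrho\epsilon^2n=4\epsilon\sqrt n\le\frac{d'}{16}.
\]
Let $\mathbb Q$ be the law of the interaction when trial $t$ is generated with $\hat v_t$ in place of $v_h$. This is well defined because $\hat v_t$ depends only on earlier trials. It does not depend on $v$. On the history up to the choice of $x_t$, the last display says that $\mathrm d\PP_v/\mathrm d\mathbb Q\le e^{d'/16}$. Since $d'\ge23$, for all $t\le n$,
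\[
\frac1{|\A|}\sum_{v\in\A}\PP_v(x_t=v)\le\frac{e^{d'/16}}{|\A|}\sum_{v\in\A}\mathbb Q(x_t=v)\le e^{-d'/16}\le\frac14 .
\]

\textbf{Step 4. Concluding the proof.}
Draw $v_1,\dots,v_H$ independently and uniformly from $\A$. Trial $t$ is at a decision state with probability $1/2$. The number of trials in $K$ episodes is binomial with mean $2K/H\ge64n$. By Chebyshev's inequality, it is at least $n$ with probability at least $7/8$. Hence each trial $t\le n$ is a wrong decision within the first $K$ episodes with probability at least $1/2-1/4-1/8=1/8$.

Each wrong decision has gap at least $\Delta$. Summing over $t\le n$ and $h\le H/2$, the expected regret averaged over the parameters is at least
\[
\Big\lfloor\frac H2\Big\rfloor\frac{n\Delta}8\ge c'\,\frac{d^2H^3}{\Delta}.
\]
Some choice of the parameters attains at least this average.\qed

\section{Auxiliary Results}

\begin{proposition}\label{prop:std}
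\begin{itemize}
\item[(a)] \citep[Thm.~1]{ay} Let $x_i$ be predictable with $\|x_i\|\le1$, let $\xi_i$ be conditionally $\sigma$-sub-Gaussian, and let $\Lambda=I+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta$,
\[
\Big\|\sum_{i\le n}x_i\xi_i\Big\|_{\Lambda^{-1}}^2\le\sigma^2\big(d\log(1+n)+2\log(1/\delta)\big).
\]
\item[(b)] (Chernoff bounds; \citealp{tropp}) A binomial variable $X$ satisfies $\PP(X\ge x)\le2^{-x}$ for $x\ge6\E X$. If $x_1,\dots,x_n$ are i.i.d.\ in dimension at most $d$, with $\E x_ix_i^\top=I$ and $\|x_i\|^2\le1/\lambda$, then $\sum_ix_ix_i^\top\succeq\frac n2I$ with probability at least $1-de^{-n\lambda/8}$.
\item[(c)] Let $X_k\in[0,B]$ be adapted, with conditional means $m_k$. With probability at least $1-2\delta$, for all $n$,
\[
\sum_{k\le n}X_k\le2\sum_{k\le n}m_k+2B\log\frac1\delta,\qquad\sum_{k\le n}m_k\le2\sum_{k\le n}X_k+2B\log\frac1\delta .
\]
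\end{itemize}
\end{proposition}

Part (c) follows from Ville's inequality, since $\exp(\sum_k(X_k-2m_k)/B)$ and $\exp(\sum_k(m_k/2-X_k)/B)$ are supermartingales.

\begin{lemma}\label{lem:vector}
Let $x_i$ be predictable, and let $\Lambda_k=\Lambda_0+\sum_{i\le k}x_ix_i^\top$ with $\Lambda_0\succ0$. Suppose that $\|x_i\|_{\Lambda_{i-1}^{-1}}\le\alpha$. Let $\delta\in(0,1)$. Suppose that, conditionally on the past, $\xi_i$ is centered and $\E[|\xi_i|\one\{|\xi_i|>B\}]\le B\delta/n$. Let $L=\log(6n/\delta)$. With probability at least $1-2\delta$, for all $k\le n$,
\[
\Big\|\sum_{i\le k}x_i\xi_i\Big\|_{\Lambda_k^{-1}}\le5\alpha\Big(L\sum_{i\le k}\xi_i^2\Big)^{1/2}+4\alpha BL .
\]
\end{lemma}

\begin{proof}
The function $f(z)=\cosh\|z\|$ satisfies $\|\nabla f\|\le f$, $\nabla^2f\preceq fI$, and $f(z+y)\le e^{\|y\|}f(z)$. Let $a=\ip{\nabla f(z)}{y}/f(z)$. For $\|y\|\le1/2$, Taylor's formula gives
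\[
f(z+y)\le f(z)(1+a+\|y\|^2)\le f(z)(1+a)e^{2\|y\|^2}.
\]
Fix $t\in\{2^{-m}/B:m\in[n]\}$, and define
\[
z_k=\frac t\alpha\Lambda_k^{-1/2}\sum_{i\le k}x_i\xi_i,\qquad y_k=\frac t\alpha\Lambda_{k-1}^{-1/2}x_k\xi_k,\qquad a_k=\frac{\ip{\nabla f(z_{k-1})}{y_k}}{f(z_{k-1})}.
\]
Then $\|z_k\|\le\|z_{k-1}+y_k\|$. The variable $a_k$ is conditionally centered, and $|a_k|\le\|y_k\|\le t|\xi_k|\le|\xi_k|/(2B)$. Hence the conditional mean of $(1+a_k)_+$ is at most $1+1/n$. By Ville's inequality and a union bound over $t$, with probability at least $1-\delta$ we have $\prod_{i\le k}(1+a_i)_+\le en/\delta$ for all $k\le n$ and all $t$.

With probability at least $1-\delta$, all $|\xi_i|\le B$. On both events, writing $\Sigma=\sum_{i\le k}\xi_i^2$, we get $f(z_k)\le(en/\delta)e^{2t^2\Sigma}$. Since $f(z)\ge e^{\|z\|}/2$,
\[
\Big\|\sum_{i\le k}x_i\xi_i\Big\|_{\Lambda_k^{-1}}\le\alpha\Big(\frac Lt+2t\Sigma\Big).
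\]
Let $t^\star=\sqrt{L/(2\Sigma)}$, which is at least $1/(B\sqrt{2n})$. If $t^\star\ge1/(2B)$, take $t=1/(2B)$ to obtain the bound $4\alpha BL$. Otherwise take a grid point in $(t^\star/2,t^\star]$ to obtain the bound $3\alpha\sqrt{2L\Sigma}$.
\end{proof}

\end{document}
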